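# Best Subset Selection: The Worst-Case Price of Objective-Based Selection and Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Zhang and Xia (2025) replace the correlation and magnitude criteria of greedy subset selection by the exact change in loss caused by one feature. We determine how this substitution affects the working support size needed to recover every noiseless $K$-sparse signal. Designs have unit-norm columns and restricted isometry constant $\delta$, we put $\kappa=(1+\delta)/(1-\delta)$, and algorithms start from correlation screening.

The classical criteria need $O(\kappa^2K)$ features. For large $\kappa$ and $K\ge3$, the substituted algorithm OP-BESS needs $\Theta(\kappa^3K)$, whatever its splicing size. The CoSaOP iteration, with its batch held at $2K$, needs $(1+o(1))\kappa^4K/64$ as $\kappa$ and $K/\kappa$ tend to infinity. For growing batches of size $o(K)$, we find the exact asymptotic threshold for every $\delta$ and every combination of the criteria. With exactly $K$ features and a fixed splicing size, substitution lowers the isometry threshold valid for all $K$ from $1/2$ to about $0.469$. Finally, no choice of criteria lets a descent method that exchanges $o(K)$ features per step save more than a factor of four asymptotically.

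## 1 Introduction

Greedy subset selection is a standard tool in sparse regression and compressed sensing. The data follow the linear model
$$
y=X\beta^*+\epsilon,\qquad X\in\mathbb R^{n\times p},\qquad \|\beta^*\|_0\le K,
$$
and one seeks a small set $S$ of columns with small loss $f(S)=\min_b\|y-X_Sb\|^2$. Throughout, columns have unit norm, and $\|\cdot\|$ is the Euclidean or operator norm.

The design has the restricted isometry property (RIP) of order $t$ with constant $\delta\in(0,1)$ if the Gram matrix of any $t$ or fewer columns has spectrum in $[1-\delta,1+\delta]$. We write
$$
\kappa=\frac{1+\delta}{1-\delta},\qquad
\rho=\rho(\delta)=\frac{\delta^2}{(1-\delta)^2}=\frac{(\kappa-1)^2}{4},\qquad
\omega=\frac1{1-\delta^2}=\frac{(\kappa+1)^2}{4\kappa}.
$$
The number $\omega$ is the Kantorovich factor. When $\delta$ is close to one, greedy methods are run with a working support of size $s>K$. The size they require measures how well they tolerate correlated features.

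**Classical Criteria.** Most greedy methods select features by residual correlation and eliminate them by coefficient magnitude. Jain et al. (2014) proved that $s=O(\kappa^2K)$ suffices for several such methods, including two-stage thresholding. For the splicing iteration of BESS (Zhu et al., 2020), Zhu et al. (2024) proved support recovery when $s>(1+2\kappa^2)K$. The quadratic order is tight for iterative hard thresholding and for orthogonal matching pursuit (OMP) with replacement (Liu & Barber, 2020; Axiotis & Sviridenko, 2021, 2022). Adaptive regularization achieves $O(\kappa K)$ (Axiotis & Sviridenko, 2021), and smaller powers of $\kappa$ are conditionally hard for general responses (Lin et al., 2026).

**Objective-based Criteria.** Zhu, Zhang and Xia (2025) score a feature by the exact change in $f$ when it enters or leaves. These scores also underlie orthogonal least squares (Chen et al., 1989) and Optimal Brain Surgeon (Hassibi & Stork, 1993). For pure forward selection, the two kinds of score are compared by Soussen et al. (2013).

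The proposal of Zhu, Zhang and Xia is *meta-substitution*: insert the exact scores into an existing algorithm and keep its combination strategy. This turns BESS into OP-BESS and CoSaMP into CoSaOP. They prove that the scores are optimal for a single entry or exit, and that CoSaOP converges under assumptions that include $\delta\le0.1$. They argue more broadly that substitution preserves guarantees and is most useful under strong correlation.

In this paper we show that substitution weakens the worst-case guarantee, and that the loss grows with the correlation. Let $\ell$ be the batch size, that is, the largest number of features moved in one step. For fixed $\delta$, with $\ell\to\infty$ and $\ell=o(K)$, the required ratio $s/K$ for noiseless recovery from a screening start has the following limits. Entries below one are read as one.

| Strategy | Classical | Selection replaced | Elimination replaced | Both replaced |
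|---|---|---|---|---|
| Exchange | $\rho$ | $\omega\rho$ | $\rho$ | $\omega\rho$ |
| Two-stage | $\rho$ | $\omega\rho$ | $\omega\rho$ | $\omega^2\rho$ |

At $\delta=0.9$ the three values are $81$, about $426$ and about $2244$. As $\kappa$ grows they have orders $\kappa^2$, $\kappa^3$ and $\kappa^4$. The cubic order persists for every splicing size, so the guarantee of Zhu et al. (2024) does not survive substitution. The quartic order persists for batch size $2K$ when $K/\kappa\to\infty$.

To our knowledge, the published lower bounds for methods of this kind are at most quadratic in $\kappa$. Section 2 defines the algorithms, Section 3 gives upper bounds, Section 4 gives counterexamples, and Section 5 combines them.

## 2 The Criteria and Their Combination Strategies

Let $S^*=\operatorname{supp}\beta^*$. For a set $S$, let $\beta^S$ be the least-squares coefficient vector, extended by zero. Put $r^S=y-X\beta^S$ and $g^S=X^Tr^S$. Let $d(j,S)$ be the squared distance from $X_j$ to the span of $X_S$.

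| Score | Classical | Objective-based |
|---|---|---|
| Selection of $j\notin S$ | $(g_j^S)^2$ | $f(S)-f(S\cup j)=(g_j^S)^2/d(j,S)$ |
| Elimination of $i\in S$ | $(\beta_i^S)^2$ | $f(S\setminus i)-f(S)=(\beta_i^S)^2\,d(i,S\setminus i)$ |

Features with high selection scores enter, and features with low elimination scores leave. These rankings agree with criteria (3), (4), (8) and (10) of Zhu, Zhang and Xia. We encode the choice of criteria by
$$
\sigma=\begin{cases}1&\text{classical selection},\\ \omega&\text{objective-based selection},\end{cases}
\qquad
\tau=\begin{cases}1&\text{classical elimination},\\ \omega&\text{objective-based elimination}.\end{cases}
$$

Each of the following strategies maps a set $S$ of size $s\ge K$ to a set $S^+$ of the same size.

**Exchange.** Assume $p>s$, and compute all scores at $S$. For each $1\le q\le\min\{\ell,s,p-s\}$, form a candidate by replacing the $q$ lowest-scored members with the $q$ highest-scored nonmembers. Move to the best candidate if it lowers $f$, and otherwise stay at $S$. We allow $\ell=\infty$.

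This is BESS under the classical criteria and OP-BESS under the objective-based ones, with $k_{\max}=\ell$ and zero stopping tolerance. A positive tolerance does not affect our counterexamples.

**Two-Stage.** Assume $p\ge s+\ell$. Add the $\ell$ highest-scored nonmembers to obtain $U$. Compute the elimination scores at $U$, and delete the $\ell$ lowest-scored features.

With the classical criteria this is two-stage thresholding (Maleki & Donoho, 2010; Jain et al., 2011). With the objective-based criteria, $s=K$ and $\ell=2K$, it is the CoSaOP iteration. Like Jain et al. (2014), we treat $s$ and $\ell$ as separate parameters.

The *screening set* consists of the $s$ features with the largest $|X_j^Ty|$. It is the prescribed start of OP-BESS, and we use it for both strategies. A design is *admissible* if it has the RIP with constant $\delta$, of order $s+K$ for Exchange and of order $s+K+\ell$ for Two-Stage.

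**Definition 2.1 (Required Support Size).** For a given strategy and criteria, $s^*(\delta,K,\ell)$ is the least integer $s_0\ge K$ with the following property. For every $s\ge s_0$, every admissible design and every noiseless $K$-sparse signal, the algorithm started from the screening set reaches $\beta^*$, however ties are broken.

## 3 Sufficient Support Sizes

In this section the design is admissible. The first lemma is a form of Kantorovich's inequality that is familiar from the analysis of orthogonal least squares (Wen et al., 2017).

**Lemma 3.1 (Score Distortion).** Every distance $d(\cdot,\cdot)$ in a score computed by the algorithm lies in $[1-\delta^2,1]$. Hence the selection score of $j$ lies in $[g_j^2,\sigma g_j^2]$, and the elimination score of $i$ lies in $[\beta_i^2/\tau,\beta_i^2]$.

Following the approach of Jain et al. (2011, 2014), we compare the coefficients of false features with the gradient on missing ones. Put
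$$
B(S)=\|\beta^S_{S\setminus S^*}\|,\qquad \Gamma(S)=\|g^S_{S^*\setminus S}\|,\qquad \nu=\frac{(1+\delta)\|\epsilon\|}{\sqrt{1-\delta}}.
$$

**Lemma 3.2 (False and Missing Features).** If $|S|=s$, then
$$
(1+\delta)B(S)\le\sqrt\rho\,\Gamma(S)+\nu,\qquad \Gamma(S)^2\ge(1-\delta)\big(f(S)-\|\epsilon\|^2\big).
$$

Both lemmas are proved in Appendix A. They lead to the following theorem, proved in Appendix B.

**Theorem 3.3 (Convergence).** For Exchange, suppose that $s>\sigma\rho K$. For Two-Stage, suppose that $s>K$ and
$$
\sqrt{\frac{\sigma\tau\rho K}{s}}+\kappa\sqrt{\frac{\tau\ell}{s-K}}<1. \tag{1}
$$
Then there are $\gamma\in(0,1)$ and $C$, depending only on $\delta,s,K,\ell$, such that every set $S$ of size $s$ satisfies
$$
f(S^+)\le\gamma f(S)+C\|\epsilon\|^2 .
$$
If $\epsilon=0$, the algorithm reaches $\beta^*$ in finitely many steps from every start.

## 4 Designs on Which the Algorithms Fail

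### 4.1 Traps

**Definition 4.1 (Trap).** A set $S$ with $f(S)>0$ is a *trap* if the following holds however ties are broken: for Exchange, every candidate has loss greater than $f(S)$; for Two-Stage, $S^+=S$.

An algorithm *fails at* $(\delta,K,s)$ if there is a noiseless $K$-sparse instance with $\|X^TX-I\|\le\delta$ whose screening set of size $s$ is unique and is a trap.

Such a design has the RIP of every order, so failure with $s\ge K$ implies $s^*>s$. We also call $S$ an *$\ell$-local minimum* if $f(S)>0$ and every exchange of between $1$ and $\ell$ features increases the loss.

**Lemma 4.2 (Initialization).** Suppose that a noiseless $(K-1)$-sparse instance with $\|X^TX-I\|<\delta$ has a trap of size $s-1$. Then the algorithm fails at $(\delta,K,s)$. The same holds with "$\ell$-local minimum" in place of "trap" in both the hypothesis and the conclusion.

The next lemma places a block of features, called the gadget, beside a padding set $P$ and a true support $T$. The padding spreads a good approximation of $y$ over many false features, an idea also used in the quadratic lower bounds cited above. The extra powers of $\kappa$ come from the gadgets.

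**Lemma 4.3 (Planting).** Let $K\ge3$, $m\ge1$ and $0<\alpha<\delta$. Let $G_0$ be symmetric with unit diagonal and $\|G_0-I\|\le\alpha$, and let $\|v\|<\delta-\alpha$. Put $u=\mathbf 1_m/\sqrt m$ and $w=\mathbf 1_{K-1}/\sqrt{K-1}$. With blocks indexed by $P$, the gadget and $T$, define
$$
G=\begin{pmatrix}I_m&0&\alpha uw^T\\0&G_0&vw^T\\ \alpha wu^T&wv^T&I_{K-1}\end{pmatrix},\qquad
X=G^{1/2},\qquad y=X_Tw .
$$
Then $\|G-I\|<\delta$ and $X^Ty=(\alpha u,v,w)$. At every set $A\supseteq P$ disjoint from $T$:

1. $f(A)>0$, and both elimination scores of every feature in $P$ equal $\alpha^2/m$;
2. the scores of gadget features can be computed from $G_0$ and $v$ alone;
3. both selection scores of every feature in $T$ are at most $\theta=(1-\alpha^2)^2/(K-2)$.

Both lemmas are proved in Appendix C.

### 4.2 Exchange

**Proposition 4.4.** Let $K\ge3$, $1\le\ell<\infty$ and $0<\alpha<\delta$. Put $\sigma_\alpha=(1-\alpha^2)^{-1}$ for objective-based selection and $\sigma_\alpha=1$ otherwise. With either elimination criterion, Exchange fails at $(\delta,K,s)$ if
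$$
(1-\alpha)\sqrt{\frac{2\ell}{\sigma_\alpha(K-2)}}<\delta-\alpha
\quad\text{and}\quad
\ell+2\le s\le\sigma_\alpha\,\rho(\alpha)\,(K-2).
$$

A very large exchange could bring in the whole true support at once. The next construction prevents this by making one true feature orthogonal to the residual.

**Proposition 4.5.** Let $K\ge3$ and $\delta\ge0.995$. With objective-based selection and either elimination criterion, Exchange fails at $(\delta,K,s)$ for every $1\le\ell\le\infty$ if
$$
\frac K{1-\delta}\le s\le\frac{K-2}{5000(1-\delta)^3}.
$$

The proofs are in Appendices D and E.

### 4.3 Two-Stage

**Proposition 4.6.** Let $K\ge3$, $\ell\ge2$ and $0<\alpha<\delta$. Put $\sigma_\alpha=(1-\alpha^2+2/\ell)^{-1}$ for objective-based selection and $\tau_\alpha=(1-\alpha^2)^{-1}$ for objective-based elimination. Put each equal to $1$ for the corresponding classical criterion. Two-Stage fails at $(\delta,K,s)$ if
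$$
(1-\alpha)\sqrt{\frac{5\ell}{\sigma_\alpha(K-2)}}<\delta-\alpha
\quad\text{and}\quad
\ell+2\le s\le\sigma_\alpha\tau_\alpha\,\rho(\alpha)\,(K-2).
$$

The proof is in Appendix F.

**Remark 4.7 (Source of the Two Factors).** The gadget in Proposition 4.6 contains $\ell$ decoys that lie close to the current span. Objective-based selection divides by their small squared distance, so they outrank the true features. Once they have entered, objective-based elimination multiplies by an almost equally small squared distance, so they rank below the padding. The same decoys therefore enter and leave at every step.

## 5 The Price of Meta-Substitution

The bounds of Sections 3 and 4 match asymptotically. The next three results are proved in Appendix G.

**Theorem 5.1 (Exact Thresholds).** Fix $\delta\in(0,1)$, and let $K\to\infty$ with $\ell=o(K)$.

1. For Exchange, $s^*/K\to\max\{1,\sigma\rho\}$.
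2. For Two-Stage, assume $\ell\ge2$, and assume $\ell\to\infty$ if selection is objective-based. Then $s^*/K\to\max\{1,\sigma\tau\rho\}$.

**Theorem 5.2 (Large Batches).**

1. Let $K\ge3$, $\delta\ge0.995$ and $1\le\ell\le\infty$. Then BESS has $s^*\le\rho K+1$, whereas OP-BESS has
$$
\frac{\kappa^3(K-2)}{40000}\le s^*\le\omega\rho K+1\le\frac{\kappa^3K}{16}+1 .
$$
2. Consider Two-Stage with $\ell=2K$. With both criteria classical, $s^*\le\lceil(4\kappa^2+1)K\rceil$. With both criteria objective-based,
$$
s^*=(1+o(1))\frac{\kappa^4K}{64}\qquad\text{as }\kappa\to\infty\text{ and }K/\kappa\to\infty .
$$

Substitution also has a cost when the algorithm is given the true sparsity.

**Corollary 5.3 (Exact Sparsity).** Let $s=K$, and fix a finite $\ell$. Put
$$
\delta_{\rm BESS}=\frac12,\qquad \delta_{\rm OP\text{-}BESS}=\frac{1-\sqrt2+\sqrt{2\sqrt2-1}}2\approx0.469 .
$$
Each algorithm recovers every noiseless $K$-sparse signal under the RIP of order $2K$ if $\delta$ is below its constant. If $\delta$ is above its constant, it fails at $(\delta,K,K)$ for all large $K$.

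**Remark 5.4 (Separation on One Instance).** Theorem 3.3 applies to the counterexamples themselves. For instance, take $\delta=0.48$ and large $K=s$. There is an instance on which OP-BESS never moves and misses $K-1$ true features, while BESS recovers $\beta^*$ from every start.

The last result limits what any other criteria could gain. It is proved in Appendix H.

**Theorem 5.5 (Arbitrary Criteria).** Let $\ell\ge1$ and
$$
2\le s\le\frac{\rho}{(1+\delta)^2}(K-1-2\ell).
$$
Then there is a noiseless $K$-sparse instance with $\|X^TX-I\|\le\delta$ whose unique screening set is an $\ell$-local minimum.

Consider any method that starts from the screening set, exchanges $o(K)$ features per step and never increases the loss. By Theorems 5.1 and 5.5, it improves on the support size of BESS by a factor of at most $(1+\delta)^2<4$ asymptotically. This includes exhaustive search over all such exchanges.

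## 6 Discussion

### 6.1 Using the Exact Scores without the Extra Factors

An objective-based score is exact only when no other feature moves. Exchange scores an entering feature against a set from which another feature is about to leave. Two-Stage scores the members of a batch separately.

Two-Stage with $\ell=1$ avoids both effects. With the objective-based criteria, its entry gains at least $\max_j(g_j^S)^2$ and its exit costs at most $\min_{i\in U}(\beta_i^U)^2$. Inequalities (4) and (5) of Appendix B then hold with $\sigma=\tau=1$, so the classical form of condition (1) suffices. Rescoring after every entry and exit thus restores the $O(\kappa^2K)$ guarantee.

### 6.2 Scope

These are worst-case results. They do not contradict the one-step optimality theorems, the CoSaOP theorem or the experiments of Zhu, Zhang and Xia.

Each counterexample depends on $s$. Lemma 4.2 uses one large coefficient to control the screening set, so failure means a missed support and a nonzero residual, and need not mean a low $R^2$. We prove no lower bound for starts produced by forward selection, and we do not treat Two-Stage with $\ell=2s$.

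## 7 Conclusion

For exchange and two-stage algorithms, exact one-feature scores can weaken recovery guarantees. With growing batches of size $o(K)$, the threshold ratio is multiplied by the Kantorovich factor once for Exchange and twice for Two-Stage. This raises its order in $\kappa$ from two to three and four. Open questions include the sharp constant for OP-BESS with unrestricted splicing size, and whether the separation occurs under natural random covariance models.

## References

- Axiotis, K. and Sviridenko, M. (2021). Sparse convex optimization via adaptively regularized hard thresholding. *JMLR*. arXiv:2006.14571.
- Axiotis, K. and Sviridenko, M. (2022). Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. *ICML*. arXiv:2204.08274.
- Chen, S., Billings, S. A. and Luo, W. (1989). Orthogonal least squares methods and their application to non-linear system identification. *International Journal of Control*.
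- Hassibi, B. and Stork, D. G. (1993). Second order derivatives for network pruning: Optimal Brain Surgeon. *NIPS 5*.
- Jain, P., Tewari, A. and Dhillon, I. S. (2011). Orthogonal matching pursuit with replacement. *NIPS*. arXiv:1106.2774.
- Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NIPS*. arXiv:1410.5137.
- Lin, H., Mirrokni, V. and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.
- Liu, H. and Barber, R. F. (2020). Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Information and Inference*. arXiv:1804.08841.
- Maleki, A. and Donoho, D. L. (2010). Optimally tuned iterative reconstruction algorithms for compressed sensing. *IEEE Journal of Selected Topics in Signal Processing*.
- Soussen, C., Gribonval, R., Idier, J. and Herzet, C. (2013). Joint $k$-step analysis of orthogonal matching pursuit and orthogonal least squares. *IEEE Transactions on Information Theory*. arXiv:1111.0522.
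- Wen, J., Wang, J. and Zhang, Q. (2017). Nearly optimal bounds for orthogonal least squares. *IEEE Transactions on Signal Processing*. arXiv:1611.07628.
- Zhu, J., Wen, C., Zhu, J., Zhang, H. and Wang, X. (2020). A polynomial algorithm for best-subset selection problem. *PNAS*.
- Zhu, J., Zhu, J., Wang, Z., Tang, B., Lin, H. and Wang, X. (2024). Sparsity-constraint optimization via splicing iteration. arXiv:2406.12017.
- Zhu, Z., Zhang, Y. and Xia, Y. (2025). Best subset selection: Optimal pursuit for feature selection and elimination. *ICML*. arXiv:2501.16815.

## Appendix A: Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Let $G_A$ be a Gram matrix with unit diagonal and spectrum in $[1-\delta,1+\delta]$. On this interval $\lambda(2-\lambda)\ge1-\delta^2$, so $G_A^{-1}\preceq\omega(2I-G_A)$. Therefore
$$
d(i,A\setminus i)=\frac1{(G_A^{-1})_{ii}}\ge1-\delta^2 .
$$
The upper bound $d\le1$ follows from $\|X_i\|=1$. The score bounds follow from the formulas in Section 2. ∎

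*Proof of Lemma 3.2.* Let $E=S\cup S^*$ and $G_E=X_E^TX_E$. The vector $g_E^S$ vanishes on $S$ and has norm $\Gamma(S)$. From $r^S=X(\beta^*-\beta^S)+\epsilon$ we obtain
$$
(\beta^*-\beta^S)_E=G_E^{-1}g_E^S-G_E^{-1}X_E^T\epsilon .
$$
The RIP gives $\|G_E^{-1}-\omega I\|\le\delta\omega$ and $\|G_E^{-1}X_E^T\|\le(1-\delta)^{-1/2}$. Both $\beta^*$ and $g^S$ vanish on $S\setminus S^*$. Restricting the identity to this set gives
$$
B(S)\le\delta\omega\,\Gamma(S)+\|\epsilon\|/\sqrt{1-\delta}.
$$
Since $(1+\delta)\delta\omega=\sqrt\rho$, the first claim follows.

For the second claim, use $f(E)\le\|\epsilon\|^2$ and
$$
f(S)-f(E)=(g_E^S)^TG_E^{-1}g_E^S\le\Gamma(S)^2/(1-\delta).\qquad ∎
$$

## Appendix B: Proof of Theorem 3.3

Write $g=g^S$ and $\Gamma=\Gamma(S)$. The positive constants $c_i,C_i$ depend only on $\delta,s,K,\ell$. We use the elementary inequality
$$
s-K+a\ge as/K\qquad(0\le a\le K\le s). \tag{2}
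$$

**Exchange.** Let $a=|S^*\setminus S|$. If $a=0$, then $f(S^+)\le f(S)\le\|\epsilon\|^2$ and we are done. Otherwise, let $S'=(S\setminus i)\cup j$ be the candidate with $q=1$, so that $f(S^+)\le f(S')$.

Let $u_i,u_j$ be the components of $X_i,X_j$ orthogonal to the span of $X_{S\setminus i}$. Let $\hat u_i,\hat u_j$ be their normalizations, and put $\chi=|\hat u_i^T\hat u_j|$. Since $d(j,S)=\|u_j\|^2(1-\chi^2)$ and $\|u_j\|\le1$, Lemma 3.1 gives $\chi\le\delta$.

Put $z=\beta_i^S\|u_i\|$ and $x=g_j/\|u_j\|$. The residual of $S\setminus i$ is $r^S+z\hat u_i$. Moreover, $\hat u_i^Tr^S=0$ and $\hat u_j^Tr^S=x$. For every real $t$,
$$
f(S')\le\|r^S+z\hat u_i-t\hat u_j\|^2\le f(S)-2tx+(1+\chi)(z^2+t^2).
$$
Minimizing over $t$ gives
$$
f(S')-f(S)\le(1+\delta)z^2-\frac{x^2}{1+\chi}. \tag{3}
$$

The number $z^2$ is the objective-based elimination score of $i$. Under either elimination criterion, Lemma 3.1 and the choice of $i$ give $z^2\le\min_{h\in S}(\beta_h^S)^2$. Since $|S\setminus S^*|\ge s-K+a$, inequality (2) gives $z^2\le KB(S)^2/(as)$.

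Under classical selection, $x^2\ge g_j^2\ge\Gamma^2/a$. Under objective-based selection, the score of $j$ is $x^2/(1-\chi^2)$, and it is at least $\Gamma^2/a$ by Lemma 3.1. In that case $x^2/(1+\chi)\ge(1-\delta)\Gamma^2/a$. Under either criterion,
$$
\frac{x^2}{1+\chi}\ge\frac{\Gamma^2}{(1+\delta)\sigma a}.
$$
Substituting into (3) and applying Lemma 3.2 yields
$$
f(S^+)-f(S)\le\frac1{(1+\delta)a}\left[\frac Ks\big(\sqrt\rho\,\Gamma+\nu\big)^2-\frac{\Gamma^2}\sigma\right].
$$
We have $K\rho/s<1/\sigma$ and $1\le a\le K$. By Young's inequality, the right side is at most $-c_1\Gamma^2+C_1\|\epsilon\|^2$. The second part of Lemma 3.2 gives the claimed recursion.

**Two-Stage.** Let $\Omega=U\setminus S$, $\Delta=f(S)-f(U)$, $a=|S^*\setminus U|$ and $b=|U\setminus S^*|$. Then $b\ge s+\ell-K+a$.

The RIP gives $\|g_\Omega\|^2=\|X_U^Tr^S\|^2\le(1+\delta)\Delta$. For $j\notin U$, Lemma 3.1 bounds $g_j^2$ by the mean selection score on $\Omega$, which is at most $\sigma\|g_\Omega\|^2/\ell$. Hence
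$$
\Gamma^2\le(1+\delta)(1+\sigma a/\ell)\,\Delta. \tag{4}
$$

Let $R$ be the deleted set and $\Lambda=f(S^+)-f(U)$. Since $b\ge\ell$, the mean elimination score on $R$ is at most the mean on $U\setminus S^*$. By Lemma 3.1,
$$
\Lambda\le\|X_R\beta^U_R\|^2\le(1+\delta)\|\beta_R^U\|^2\le(1+\delta)\frac{\tau\ell}{b}B(U)^2. \tag{5}
$$

Since $\|X(\beta^U-\beta^S)\|^2=\Delta$, we have $B(U)\le B(S)+\sqrt{\Delta/(1-\delta)}$. Combine this with Lemma 3.2, inequality (4) and $\sqrt\rho+\sqrt\kappa\le\kappa$:
$$
\sqrt{1+\delta}\,B(U)\le\Big(\sqrt{\rho(1+\sigma a/\ell)}+\sqrt\kappa\Big)\sqrt\Delta+\nu
\le\Big(\sqrt{\rho\sigma a/\ell}+\kappa\Big)\sqrt\Delta+\nu .
$$
By (2), $a/b\le K/s$. Also $b\ge s-K$ and $b\ge\ell$. Thus (5) gives $\sqrt\Lambda\le\lambda\sqrt\Delta+\sqrt\tau\,\nu$, where $\lambda<1$ is the left side of (1). Consequently
$$
f(S^+)-f(S)=\Lambda-\Delta\le-c_2\Delta+C_2\|\epsilon\|^2 .
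$$
Inequality (4) with $a\le K$, followed by Lemma 3.2, gives the claimed recursion.

**Noiseless recovery.** If $\epsilon=0$, the loss tends to zero and takes finitely many values, so it reaches zero. The RIP of order $s+K$ then forces $\beta^S=\beta^*$. ∎

## Appendix C: Proofs of Lemmas 4.2 and 4.3

*Proof of Lemma 4.2.* Let $S$ be the trap. Append a zero row to $X$ and $y$, and let $e_0$ be the new coordinate vector. Put $z=X(X^TX)^{-1}\mathbf 1_S$, where $\mathbf 1_S$ is the indicator vector of $S$. For small $\eta>0$ and large $L$, add a column and change the response as follows:
$$
X_0=\sqrt{1-\eta^2\|z\|^2}\;e_0+\eta z,\qquad y'=y+LX_0 .
$$
The new column has unit norm. Its inner product with $X_j$ is $\eta$ for $j\in S$ and zero for the other old columns. The new signal is $K$-sparse.

Let $A$ be a set of old features. At $A\cup\{0\}$, the loss and the scores of old features do not depend on $L$. As $\eta\to0$, they converge to their values at $A$ in the old instance. Fix $\eta$ so small that the new Gram matrix is within $\delta$ of $I$, positive losses stay positive, and all strict inequalities among these finitely many quantities persist. Every ranking of old features allowed in the new instance is then allowed in the old one.

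Now let $L\to\infty$. Three things happen:

- $|X_j^Ty'|\to\infty$ exactly when $j\in S\cup\{0\}$;
- both elimination scores of feature $0$ tend to infinity at every set containing it;
- the loss of every set omitting $0$ tends to infinity.

For large $L$, the unique screening set is therefore $S\cup\{0\}$. Two-Stage keeps feature $0$ and acts on the others as it could in the old instance. An Exchange candidate either omits $0$ or is an old candidate with $0$ added, and in both cases it has larger loss. So $S\cup\{0\}$ is a trap. The same two cases prove the statement for $\ell$-local minima. ∎

*Proof of Lemma 4.3.* When $v=0$, the matrix $G-I$ is a direct sum of two blocks of norm at most $\alpha$. The terms containing $v$ form a matrix of norm $\|v\|$. Hence $\|G-I\|<\delta$. Direct multiplication gives $\|y\|=1$ and $X^Ty=(\alpha u,v,w)$.

The columns are linearly independent, so $f(A)>0$. The columns in $P$ are orthonormal and orthogonal to the gadget. This proves statements 1 and 2, and shows that $f(A)\le1-\alpha^2$.

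Put $k=K-1$. For $j\in T$, the vector $X_j-y/\sqrt k$ has squared norm $1-1/k$. It is orthogonal to $y$ and to every column outside $T$. Thus $g_j^A=f(A)/\sqrt k$ and $d(j,A)\ge1-1/k$. Both selection scores are at most $f(A)^2/(k-1)\le\theta$. ∎

## Appendix D: Proof of Proposition 4.4

Put
$$
m=s-\ell-1,\qquad c_0^2=\frac{(1-\alpha)^2}{\sigma_\alpha(K-2)}. \tag{6}
$$
Then $\sigma_\alpha(1+\alpha)^2c_0^2=\theta$. The hypotheses give $1\le m<\alpha^2/c_0^2$ and $c_0\sqrt{2\ell}<\delta-\alpha$. Choose $c$ slightly larger than $c_0$, so that
$$
\sigma_\alpha(1+\alpha)^2c^2>\theta,\qquad c^2<\alpha^2/m,\qquad c\sqrt{2\ell}<\delta-\alpha .
$$

The gadget consists of $\ell$ mutually orthogonal pairs $(h_i,d_i)$, with correlation $\alpha$ inside each pair. For small $\eta>0$, set
$$
v_{h_i}=c(1+i\eta),\qquad v_{d_i}=-c(1-i\eta).
$$
Apply Lemma 4.3, and let $S=P\cup\{h_1,\dots,h_\ell\}$. The columns in $S$ are orthonormal.

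Both elimination scores of $h_i$ equal $c^2(1+i\eta)^2$. They increase with $i$ and are below $\alpha^2/m$. For the partner $d_i$ we have $d(d_i,S)=1-\alpha^2$ and
$$
g^S_{d_i}=v_{d_i}-\alpha v_{h_i}=-c\big(1+\alpha-(1-\alpha)i\eta\big).
$$
Its selection score is $\sigma_\alpha(g^S_{d_i})^2$, which decreases with $i$ and exceeds $\theta$.

Candidate $q$ therefore replaces $h_1,\dots,h_q$ with $d_1,\dots,d_q$. Its columns are again orthonormal, so its loss exceeds $f(S)$ by
$$
\sum_{i\le q}\big(v_{h_i}^2-v_{d_i}^2\big)>0 .
$$
Thus $S$ is a trap of size $s-1$, and Lemma 4.2 applies. ∎

## Appendix E: Proof of Proposition 4.5

Put $e=1-\delta\le1/200$ and $k=K-2$. Define
$$
\alpha=\sqrt{1-4e},\quad \chi=1-20e,\quad N=\Big\lfloor\frac k{50e}\Big\rfloor,\quad c=\frac{6e}{\sqrt N},\quad m=s-N-1 .
$$
Then $m\ge1$, $\alpha^2\ge0.98$ and $\chi\ge0.9$. Since $k/(50e)\ge4$, we have $N\ge\frac45\cdot\frac k{50e}$. Hence
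$$
1800\,e^3/k\le c^2\le2250\,e^3/k. \tag{7}
$$
Below, $\eta>0$ is sufficiently small.

**The design.** Take sets $P,V,F$ of sizes $m,k,s$, together with $N$ pairs $(h_i,d_i)$. These columns are orthonormal, except that each pair has correlation $\chi$. Add one unit column $X_\star$ whose vector $v$ of correlations with the others is as follows.

| Feature | in $P$ | in $V$ | in $F$ | $h_i$ | $d_i$ |
|---|---|---|---|---|---|
| Entry of $v$ | $\alpha/\sqrt{2m}$ | $-\alpha/\sqrt{2k}$ | $\eta$ | $c(1+i\eta)$ | $ci\eta$ |

The proposed Gram matrix satisfies
$$
G-I=\begin{pmatrix}E&v\\v^T&0\end{pmatrix},
$$
where $E$ vanishes outside the pairs and $\|E\|=\chi<\delta$. By Schur complements, $\|G-I\|<\delta$ if $v^T(\delta I\pm E)^{-1}v<\delta$ for both signs. At $\eta=0$, the left side is at most
$$
\frac{\alpha^2}\delta+\frac{Nc^2}{\delta-\chi}=\frac{\alpha^2}{\delta}+\frac{36e}{19}<\delta,
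$$
because $\delta-\alpha^2/\delta=(2e+e^2)/\delta>2e$. The inequality persists for small $\eta$, and we take $X=G^{1/2}$.

**The signal.** Put $a=\sum_iv_{h_i}^2$, which tends to $36e^2<4e$ as $\eta\to0$. Define
$$
y=X_\star+\frac b{\sqrt k}\sum_{j\in V}X_j,\qquad b=\frac{\sqrt2}\alpha\Big(1-\frac{\alpha^2}2-a\Big).
$$
This signal is $(K-1)$-sparse. For $j\notin V\cup\{\star\}$ we have $X_j^Ty=v_j$. For $j\in V$ we have $X_j^Ty=\xi/\sqrt k$, where
$$
\xi=b-\frac\alpha{\sqrt2}=\frac{\sqrt2}\alpha(4e-a),\qquad \xi^2\le\frac{32e^2}{\alpha^2}<33e^2 .
$$

**The rankings.** Let $S=P\cup\{h_1,\dots,h_N\}$. Its columns are orthonormal, and $f(S)>0$ by linear independence. The choice of $b$ gives
$$
g_\star^S=1-\frac{b\alpha}{\sqrt2}-\frac{\alpha^2}2-a=0 .
$$
The $s$ features in $F$ have positive selection score $\eta^2$, so no candidate contains $\star$.

The selection score of $d_i$ is
$$
\frac{c^2\big(\chi-(1-\chi)i\eta\big)^2}{1-\chi^2}.
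$$
It decreases with $i$. By (7), its limit as $\eta\to0$ is at least $0.81c^2/(40e)>36e^2/k$. Features in $V$ have score $\xi^2/k<33e^2/k$. The first $N$ features to enter are therefore $d_1,\dots,d_N$, in this order.

The elimination score of $h_i$ is $c^2(1+i\eta)^2$, which increases with $i$. Features in $P$ have score $\alpha^2/(2m)\ge2450e^3/k>c^2$. The first $N$ features to leave are therefore $h_1,\dots,h_N$, in this order.

**The candidates.** Each candidate $A$ omits $\star$ and contains exactly one member of each pair. Its columns are orthonormal, so
$$
f(A)=\|y\|^2-\sum_{j\in A}(X_j^Ty)^2 .
$$
Replacing $h_i$ with $d_i$ raises the loss by $c^2(1+2i\eta)\ge c^2$. Hence every candidate with $q\le N$ has larger loss than $S$.

If $q>N$, the replacements in the pairs raise the loss by at least $Nc^2=36e^2$, and deleting features of $P$ raises it further. The added features of $V\cup F$ lower it by at most $\xi^2+s\eta^2<36e^2$.

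Thus $S$ is a trap of size $s-1$ for every $\ell$, and Lemma 4.2 applies. ∎

## Appendix F: Proof of Proposition 4.6

Define $m$ and $c_0$ by (6), with the present value of $\sigma_\alpha$. The hypotheses allow a choice of $c$ slightly larger than $c_0$ such that
$$
\sigma_\alpha(1+\alpha)^2c^2>\theta,\qquad c^2/\tau_\alpha<\alpha^2/m,\qquad c\sqrt{5\ell}<\delta-\alpha. \tag{8}
$$

**The gadget.** It consists of two sets $H$ and $D$, each of size $\ell$. Put
$$
M=\frac{\mathbf 1\mathbf 1^T-I}{\ell-1},\qquad Q=(I-M^2)^{1/2},\qquad
J=\begin{pmatrix}-M&Q\\Q&M\end{pmatrix}.
$$
The matrix $M$ has eigenvalue $1$ on $\mathbf 1$ and eigenvalue $-1/(\ell-1)$ on $\mathbf 1^\perp$. Hence $Q$ is well defined, commutes with $M$, and satisfies $Q\mathbf 1=0$. The symmetric matrix $J$ has zero diagonal, and $J^2=I$.

Set $G_0=I+\alpha J$. Then $\|G_0-I\|=\alpha$ and
$$
G_0^{-1}=\frac{I-\alpha J}{1-\alpha^2}. \tag{9}
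$$
Finally, set
$$
v=G_0\begin{pmatrix}2c\mathbf 1\\c\mathbf 1\end{pmatrix}
=\begin{pmatrix}2c(1-\alpha)\mathbf 1\\c(1+\alpha)\mathbf 1\end{pmatrix}.
$$
Since $\|v\|^2=\ell c^2(5-6\alpha+5\alpha^2)\le5\ell c^2$, Lemma 4.3 applies. Let $S=P\cup H$.

**Selection.** At $S$, the coefficients on $H$ are
$$
(I-\alpha M)^{-1}\,2c(1-\alpha)\mathbf 1=2c\mathbf 1 .
$$
Since $Q\mathbf 1=0$, it follows that $g_D^S=c(1+\alpha)\mathbf 1$.

The distances $d(j,S)$ for $j\in D$ are the diagonal entries of the Schur complement of the $H$ block in $G_0$. By (9), this complement equals $(1-\alpha^2)(I-\alpha M)^{-1}$. Its eigenvalue on $\mathbf 1$ is $1+\alpha$, and its eigenvalue on $\mathbf 1^\perp$ is at most $1-\alpha^2$. Therefore
$$
d(j,S)\le1-\alpha^2+2/\ell .
$$
Every feature in $D$ has selection score at least $\sigma_\alpha(1+\alpha)^2c^2>\theta$. Hence $U=S\cup D$.

**Elimination.** At $U$, the coefficients are $2c$ on $H$ and $c$ on $D$. By (9), $d(i,U\setminus i)=1-\alpha^2$ for every gadget feature. The elimination scores are thus $c^2/\tau_\alpha$ on $D$, $4c^2/\tau_\alpha$ on $H$, and $\alpha^2/m$ on $P$. By (8), exactly $D$ is deleted.

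So $S$ is a trap of size $s-1$, and Lemma 4.2 applies. ∎

## Appendix G: Proofs of Theorems 5.1 and 5.2 and Corollary 5.3

*Proof of Theorem 5.1.* Let $\mu=\sigma\rho$ for Exchange and $\mu=\sigma\tau\rho$ for Two-Stage. Fix $\eta>0$, and let $s\ge(1+\eta)\max\{1,\mu\}K$.

For Exchange, Theorem 3.3 applies directly. For Two-Stage, the left side of (1) is at most
$$
(1+\eta)^{-1/2}+\kappa\sqrt{\frac{\tau\ell}{\eta K}},
$$
which is below one for large $K$. Hence $\limsup s^*/K\le\max\{1,\mu\}$.

If $\mu\le1$, the lower bound follows from $s^*\ge K$. Otherwise, fix $\alpha<\delta$ close to $\delta$. Let $s$ be the integer part of the upper endpoint in Proposition 4.4 or 4.6. For large $K$ we have $s\ge K$, and $\ell=o(K)$ implies the remaining hypotheses. Thus $s^*>s$. Letting $K\to\infty$ and then $\alpha\uparrow\delta$ gives $\liminf s^*/K\ge\mu$. ∎

*Proof of Theorem 5.2.* In part 1, the upper bounds follow from Theorem 3.3 and the identity $\omega\rho=(\kappa^2-1)^2/(16\kappa)$.

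For the lower bound, take
$$
s=\Big\lfloor\frac{K-2}{5000(1-\delta)^3}\Big\rfloor\ge\Big\lfloor\frac{8(K-2)}{1-\delta}\Big\rfloor\ge\frac K{1-\delta}.
$$
Proposition 4.5 gives $s^*\ge s+1$. Now use $1/(1-\delta)\ge\kappa/2$.

In part 2, suppose first that the criteria are classical and $s\ge(4\kappa^2+1)K$. The left side of (1) is then at most $1/4+1/\sqrt2<1$.

Now suppose that both criteria are objective-based, and fix $\eta>0$. If $s\ge(1+\eta)\omega^2\rho K$, the left side of (1) is at most $(1+\eta)^{-1/2}+O(\kappa^{-1/2})$. Since $\omega^2\rho\sim\kappa^4/64$, this proves the upper bound.

For the lower bound, define $\alpha$ by $1-\alpha=(1+\eta)(1-\delta)$. Since $\ell=2K$ and $K/\kappa\to\infty$, the parameters of Proposition 4.6 satisfy
$$
\sigma_\alpha\sim\tau_\alpha\sim\frac\kappa{4(1+\eta)},\qquad \rho(\alpha)\sim\frac{\kappa^2}{4(1+\eta)^2}.
$$
The first hypothesis of that proposition becomes
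$$
\sqrt{\frac{10K}{\sigma_\alpha(K-2)}}<\frac\eta{1+\eta},
$$
which eventually holds. Taking the largest allowed $s$ gives $s^*\ge(1-o(1))(1+\eta)^{-4}\kappa^4K/64$. Finally, let $\eta\to0$. ∎

*Proof of Corollary 5.3.* By Theorem 3.3, Exchange succeeds at $s=K$ if $\sigma\rho<1$. If $\sigma\rho>1$, choose $\alpha<\delta$ with $\sigma_\alpha\rho(\alpha)>1$. Proposition 4.4 then applies at $s=K$ for all large $K$.

Both $\rho$ and $\omega\rho$ increase with $\delta$. The equation $\rho=1$ gives $\delta=1/2$. The equation $\omega\rho=1$ reads $\delta^2=(1-\delta)^3(1+\delta)$, or equivalently
$$
(\delta^2-\delta+1)^2=2(1-\delta)^2 .
$$
Taking positive square roots and solving the resulting quadratic gives the stated constant. ∎

## Appendix H: Proof of Theorem 5.5

Put $m=s-1$ and $k=K-1$. The hypothesis gives $k>2\ell$. Since $\rho/(1+\delta)^2=\delta^2/(1-\delta^2)^2$, we can choose $\alpha<\delta$ such that, with $\zeta=1-\alpha^2$,
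$$
\zeta^2m<\alpha^2(k-2\ell). \tag{10}
$$
Apply Lemma 4.3 with an empty gadget, so that $f(P)=\zeta$.

Let $A$ be obtained from $P$ by exchanging $q$ features, where $1\le q\le\min\{\ell,m\}$. Put $a=\alpha^2(m-q)/m$ and $\phi=q/k$. The normalized sums of the columns in $A\cap P$ and in $A\cap T$ have inner products $\sqrt a$ and $\sqrt\phi$ with $y$. Their inner product with each other is $\sqrt{a\phi}$. By symmetry, the fitted response lies in their span, so
$$
f(A)=1-\frac{a+\phi-2a\phi}{1-a\phi}=\frac{(1-a)(1-\phi)}{1-a\phi}.
$$
This formula also holds when $A\cap P$ is empty. It gives $1/f(A)=1/(1-a)+q/(k-q)$, and therefore
$$
\frac1{f(P)}-\frac1{f(A)}=\frac{\alpha^2q}{\zeta(\zeta m+\alpha^2q)}-\frac q{k-q}.
$$
The right side is positive exactly when $\zeta^2m<\alpha^2(k-q-\zeta q)$, which follows from (10). Thus $P$ is an $\ell$-local minimum of size $s-1$, and Lemma 4.2 completes the proof. ∎
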